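# ReAudit: The Minimax Cost of Reusing a Class-Balanced Audit under Adaptive Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

TailSafe certifies a classifier correction for one deployment using an audit set stratified by class, and leaves reuse of that set open. This paper determines the cost of reuse for one frozen correction with $n$ audit labels in each of $C$ classes. There are $T\ge C$ deployments. Their priors are announced, put mass at most $2/C$ on each class, and may depend on earlier decisions. For fixed $n$, fixed failure probability and large $C$, the smallest gain at which a safe auditor can guarantee execution is, up to constants,

$$\min\Big\{1,\ \Big(\frac{\log T}{C}\Big)^{\frac{2^n-1}{2^{n+1}-1}}\Big\}.$$

The exponents are $1/3,\ 3/7,\ 7/15,\dots$, whereas nonadaptive priors allow $1/2$. The lower bound holds for every auditor and uses only execute/preserve feedback. It turns a more accurate auditor into an estimator of a cumulant that $n$ labels per class cannot identify. A matching auditor, ReAudit, extracts $2^n-1$ levels of error correction from those $n$ labels.

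## 1 Introduction

A long-tailed audit has many classes and few labels in each. The iNaturalist audit in TailSafe (Anonymous, 2027) covers 8,142 classes with about four images per class. For one decision, averaging across classes compensates for this scarcity. With $n$ labels in each of $C$ uniformly weighted classes, TailSafe's sample requirement (its Eq. 20) involves only the total $nC$, and order $\gamma^{-2}$ labels certify a margin $\gamma$.

Scarce labels are also likely to be reused. Later deployment priors can respond to earlier decisions, and then they depend on the audit data. TailSafe lists this situation among its limitations and calls for additional simultaneous or sequential control. *How much of the one-decision guarantee can any such control retain?*

For $T$ priors fixed in advance, a union bound costs a factor $\log T$. Adaptivity might appear equally cheap when the correction is frozen, label shift is exact, and each prior is disclosed. It is polynomially more expensive. **Under reuse, the number of labels per class determines the exponent of the rate.**

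There are three contributions, each for fixed $n$ and failure probability, and priors of bounded density.

- ❶ **A lower bound for every auditor.** Certifying margin $\gamma$ over $T\ge C$ adaptive deployments needs order $\gamma^{-2-1/(2^n-1)}\log T$ labels. The hard instance is a logit adjustment with no prior ambiguity.
- ❷ **A matching auditor.** ReAudit attains this bound up to constants, including the factor $\log T$. Two labels per class already improve $\gamma^{-3}$ to $\gamma^{-7/3}$.
- ❸ **Repeated budget certification.** The same auditor handles overall and group budgets across adaptively chosen sets of compatible priors.

## 2 Related Work

**Independent safety tests.** Seldonian learning and Learn then Test evaluate candidates on independent data (Thomas et al., 2019; Angelopoulos et al., 2025). TailSafe applies this approach to paired error changes under label shift. Its theorems concern one decision and are unaffected by the present results, which determine how far they extend.

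**Adaptive data analysis.** Differential privacy permits reuse of an i.i.d. sample (Dwork et al., 2015; Bassily et al., 2016). On a finite domain, private multiplicative weights (Hardt & Rothblum, 2010) answers $T$ queries with order $\gamma^{-3}\log T$ samples, apart from domain and confidence factors. Lower bounds use fingerprinting (Bun et al., 2014; Hardt & Ullman, 2014; Steinke & Ullman, 2015).

The closest lower bound is by Lyu & Talwar (2024). Up to a logarithm, they obtain the power $\gamma^{-3}$ for mechanisms that must also track the empirical mean, and $\gamma^{-2}$ without that requirement. The present bound exceeds the second power without that requirement. It concerns stratified samples, so it does not decide their i.i.d. question. Indeed, Gribelyuk et al. (2026) use successive corrections to answer $\widetilde O(\gamma^{-2})$ adaptive queries from $\widetilde O(\gamma^{-2})$ i.i.d. samples. Theorem 1 at $T=C$ excludes such a rate for class-balanced samples with fixed $n$.

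**Techniques.** Each ReAudit module is a standard iterative construction with sparse-vector tests (Gupta et al., 2012; Dwork & Roth, 2014), analyzed by composition (Dwork et al., 2010). The telescoping sum follows multilevel Monte Carlo (Giles, 2008). Lemma 3 adapts the monitor argument of Bassily et al. (2016) and the posterior viewpoint of Jung et al. (2020).

The lower bound uses reconstruction (Dinur & Nissim, 2003) and, following Lyu & Talwar, exponential tilting with the divergence theorem. It also uses the fact that $n$ trials per coin reveal only $n$ moments of a population of coins (see Tian et al., 2017). For $n=1$, both bounds are close to these familiar arguments. The new steps are the construction of $2^n-1$ graded views and the recursion through cumulants.

## 3 ReAudit: Setup and Method

### 3.1 Repeated deployment

Fix a baseline $h_0$ and a correction $h_1$. A labeled example has paired change

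$$Z=\mathbf 1\{h_0(X)\ne Y\}-\mathbf 1\{h_1(X)\neq Y\},\qquad d_c=\mathbb E[Z\mid Y=c].$$

Under label shift, the gain at prior $q$ is $q^\top d$. The audit set contains $n$ draws from each class-conditional law, all independent.

At deployment $t\le T$, an environment announces a prior $q_t$ with $\max_c q_{t,c}\le 2/C$. The auditor executes the correction or preserves the baseline. The environment may use the class-conditional laws, its own randomness and earlier decisions. It has no other access to the audit set. Each deployment is thus a TailSafe instance with a singleton dictionary and zero overall budget.

A possibly randomized auditor is **$(\gamma,\delta)$-reliable** if, for all class-conditional laws and all environments, with probability at least $1-\delta$,

$$q_t^\top d<0\ \Rightarrow\ \text{preserve},\qquad q_t^\top d\ge\gamma\ \Rightarrow\ \text{execute}\qquad\text{for all }t\le T.\tag{1}$$

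Let $\gamma^\star_n(C,T,\delta)$ be the infimum of those $\gamma$ for which every pair $(h_0,h_1)$ has a reliable auditor. Always preserving shows that $\gamma_n^\star\le1$. Throughout,

$$L=2^n-1,\qquad \alpha_n=\frac{L}{2L+1},\qquad \langle f,g\rangle=\frac1C\sum_c f_cg_c,\qquad \|f\|^2=\langle f,f\rangle .$$

The letter $A$ denotes a constant that depends only on $n,\delta$ and may change between occurrences.

### 3.2 Graded views of a class

Splitting a class gives only $n$ independent views of its gain. A weaker property than independence allows many more. ReAudit randomly converts the $n$ paired changes of a class with gain $d$ into signs $\xi_1,\dots,\xi_L$. For constants $K_i$ depending only on $n$, write

$$W_j=\sum_{i\le j}K_i\xi_i,\qquad \xi_S=\prod_{i\in S}\xi_i,\qquad \Sigma(S)=\sum_{i\in S}i .$$

Appendix A.1 constructs the signs so that, for every $d$, every $x\in\{\pm1\}^L$ and $1\le j\le L$,

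$$\Pr(\xi=x)\ge4^{-L},\qquad \mathbb E[(W_j-d)\,\xi_S]=0\quad\text{whenever }\Sigma(S)<j.\tag{2}$$

The auditor will leak an amount of order $r^i$ about $\xi_i$, for a small $r$. Leakage about a product $\xi_S$ then has order $r^{\Sigma(S)}$. Equation (2) cancels every contribution to the bias of $W_j$ that is larger than order $r^j$.

### 3.3 Multilevel auditing and execution

ReAudit estimates $\langle f,d\rangle$ for adaptive queries $f\in[-1,1]^C$. For a large constant $A_0=A_0(n,\delta)$, set

$$\eta=\Big(\frac{A_0\log T}{C}\Big)^{\alpha_n},\quad r=\eta^{1/L},\quad k_j=\Big\lfloor \frac{4r^{2j-2}}{\eta^2}\Big\rfloor+1,\quad b=\frac{\eta}{2\log(36LT/\delta)}.\tag{3}$$

If $\eta>1$, it answers zero. Otherwise it generates the signs once, independently across classes, and runs $L$ modules.

**Algorithm 1.** Module $j$ holds $D_j=(K_j\xi_{j,c})_{c\le C}$, a vector $F_j$ that starts at zero, and a threshold noise $\zeta_j$. All noises are independent Laplace variables of scale $b$.

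1. To *test* a vector $g$, module $j$ draws a fresh noise $\nu$. It raises an *alarm* if $\langle g,D_j-\eta F_j\rangle+\nu\ge2\eta+\zeta_j$, and is otherwise *silent*.
2. After an alarm, it sets $F_j\leftarrow F_j+g$ and redraws $\zeta_j$. If this was its $k_j$-th alarm, the whole algorithm then aborts.
3. On query $f$, each module in turn tests $f$ and $-f$ alternately, until two consecutive tests are silent.
4. The answer is $\widehat v(f)=\eta\sum_j\langle f,F_j\rangle$.

**Execution.** Put $e=(3L+1)\eta$. At prior $q$, execute if $\widehat v(Cq/2)\ge e$. After an abort, always preserve.

## 4 Guarantees under Reuse

### 4.1 A limit for every auditor

**Theorem 1 (Lower bound).** *For each $n\ge1$ and $\delta\in(0,1)$, there are $c_1>0$ and $C_0$ such that, for all $T\ge C\ge C_0$,*

$$\gamma_n^\star(C,T,\delta)\ \ge\ c_1\min\{1,(\log T/C)^{\alpha_n}\}.$$

*The bound holds even when $h_1$ is an additive logit adjustment of $h_0$.*

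The hard instance draws class gains from laws whose cumulants vary over nested blocks of classes. Accurate decisions first reveal the mean gain on small blocks. Any accurate estimate of the $j$-th cumulant must correlate with the fluctuations of the gains in its block, and this correlation equals the $(j+1)$-th cumulant. Using the estimates as class weights therefore makes the auditor report the next cumulant.

On blocks of size $B_j$, this signal has size $1/B_j$ per class, so reading it takes blocks of size $B_{j+1}=B\cdot B_j^2$. This recursion produces the term $2^n$. After $n+1$ rounds, the environment would know a cumulant about which the data contain no information. Appendix B gives the proof.

### 4.2 A matching guarantee

**Theorem 2 (Upper bound).** *For each $n\ge1$ and $\delta\in(0,1)$, there is $A_0$ with the following property. For all $T\ge C\ge3$ and adaptively chosen $f_1,\dots,f_T\in[-1,1]^C$, with probability at least $1-\delta$, ReAudit does not abort and*

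$$\max_{t\le T}|\widehat v(f_t)-\langle f_t,d\rangle|\le e.$$

*It uses $O_n(CT)$ arithmetic operations and random draws.*

Module $j$ learns $D_j=W_j-W_{j-1}$. By (2), this difference has size about $r^{j-1}$ along the direction the module builds. The module therefore raises few alarms and leaks only order $r^j$. The sum of the modules tracks $W_L$, whose error has order $r^L=\eta$. The caps $k_j$ enforce the leakage bounds unconditionally, so the argument is not circular. Appendix A gives the proof.

Since $q^\top d=2\langle Cq/2,d\rangle$, the execution rule is $(4e,\delta)$-reliable. The two theorems combine as follows.

**Corollary 1 (Minimax margin).** *For $T\ge C\ge C_0(n,\delta)$, with constants depending only on $n,\delta$,*

$$\gamma_n^\star(C,T,\delta)\asymp\min\Big\{1,\Big(\frac{\log T}{C}\Big)^{\frac{2^n-1}{2^{n+1}-1}}\Big\}.$$

## 5 Implications for TailSafe

**Evidence requirements.** Table 1 restates Corollary 1. Its last column is the bound from Hoeffding's inequality and a union bound for priors fixed in advance. No multiplicity correction or sequential test recovers that column under adaptive reuse with fixed $n$.

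Table 1: Orders of magnitude, with constants depending on $n,\delta$.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | Nonadaptive |
|---|---|---|---|---|---|
| Exponent of $(\log T)/C$ | $1/3$ | $3/7$ | $7/15$ | $15/31$ | $1/2$ |
| Total labels divided by $\log T$ | $\gamma^{-3}$ | $\gamma^{-7/3}$ | $\gamma^{-15/7}$ | $\gamma^{-31/15}$ | $\gamma^{-2}$ |

**Sparse changes.** In the hard instance, replace each input with probability $1-p$ by one on which the classifiers agree. This multiplies all gains by $p$, and an auditor can simulate the replacement. Theorem 1 therefore persists, with constant $pc_1$, when every paired-change probability is at most $p$.

**Groups and compatible priors.** Suppose each deployment presents several checks $w^\top d+\beta\ge0$, one for each retained prior and budget. The checks may depend on earlier outputs and on identification data independent of the audit. Assume there are at most $T$ checks in total, all with $\max_cw_c\le\Lambda/C$. Execute when every current check satisfies

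$$\Lambda\big(\widehat v(Cw/\Lambda)-e\big)+\beta\ge0.$$

On the event of Theorem 2, every execution respects all retained budgets. Execution also occurs whenever all retained margins are at least $2\Lambda e$. Retaining the true prior remains the task of the identification stage.

## 6 Conclusion

One audit decision can trade labels per class against the number of classes. Adaptive reuse breaks this trade. For a frozen correction, bounded priors and fixed $n$, the price is a factor of order $\gamma^{-1/(2^n-1)}$ in labels beyond the union bound, and this price is both necessary and sufficient.

# Appendix

Appendix A proves the upper bound, Appendix B proves the lower bound, and Appendix C states the limitations.

## A Accuracy of ReAudit

### A.1 Construction of the graded views

**Lemma 1 (Graded views).** *There are constants $K_1,\dots,K_L\ge1$ and a randomized map from $z\in[-1,1]^n$ to $\xi\in\{\pm1\}^L$ such that (2) holds whenever $z_1,\dots,z_n$ are i.i.d. with mean $d$.*

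*Proof.* Write $m_S=\mathbb E\xi_S$, so that $m_\varnothing=1$, and put $W_0=0$. Construct the signs in order, maintaining three properties after step $j$:

- (a) $\Pr(\xi_{\le j}=x\mid z)\ge4^{-j}$ for all $x,z$.
- (b) $\mathbb E[(W_j-d)\xi_S]=0$ whenever $\Sigma(S)<j$.
- (c) If $\varnothing\ne S\subseteq[j]$ and $s=\max S$, then $m_S$ is a polynomial in $d$ of degree at most $1+\log_2s$. It vanishes identically unless $\Sigma(S)=2s-1$.

These hold trivially at $j=0$. At step $j\le L$, let $\mathcal S$ consist of the sets $S\subseteq[j-1]$ with $\Sigma(S)=j-1$. For $S\in\mathcal S$, define

$$R_S(d)=\mathbb E[(d-W_{j-1})\xi_S]=d\,m_S-\sum_{i<j}K_i\,m_{S\triangle\{i\}}.$$

This polynomial has degree at most $1+\log_2j$. For the terms in the sum, this follows from (c). If $S=\varnothing$, then $j=1$ and $d\,m_S$ has degree one. If $S\neq\varnothing$ and $m_S\not\equiv0$, then (c) forces $j=2\max S$, so $d\,m_S$ has degree at most $2+\log_2\max S=1+\log_2 j$.

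Since $j<2^n$, the degree is at most $n$. Replacing each power $d^s$ by $z_1\cdots z_s$ gives a bounded unbiased estimator $\widehat R_S(z)$. Put

$$\phi(z,x)=\frac{\sum_{S\in\mathcal S}\widehat R_S(z)\,x_S}{2^{j-1}\Pr(\xi_{<j}=x\mid z)},\qquad K_j=\max\{1,2\sup|\phi|\}.$$

By (a), $K_j$ is finite. Given $z$ and $\xi_{<j}$, draw a sign $\xi_j$ with mean $\phi(z,\xi_{<j})/K_j$. Each value has probability at least $1/4$, which preserves (a).

The characters $x_S$ are orthonormal under the uniform measure. Hence, for every $S\subseteq[j-1]$,

$$K_j\,m_{S\cup\{j\}}=\begin{cases}R_S(d),&S\in\mathcal S,\\0,&\text{otherwise.}\end{cases}$$

This gives (c). Finally,

$$\mathbb E[(W_j-d)\xi_S]=\mathbb E[(W_{j-1}-d)\xi_S]+K_jm_{S\cup\{j\}}.$$

The two terms cancel if $\Sigma(S)=j-1$, and both vanish if $\Sigma(S)<j-1$. This gives (b). ∎

### A.2 Conditional bias after interaction

Condition on the environment's randomness, and assume $\eta\le1$. Let $\Pi$ be the sequence of all test outcomes. It determines the queries, the answers and every $F_j$. Put

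$$K=\sum_jK_j,\qquad \epsilon=\frac{6K}{Cb},\qquad \mathcal F_c=\sigma\big(\Pi,\ \text{all signs of classes other than }c\big).$$

**Lemma 2 (Graded leakage).** *Suppose that $\epsilon\sqrt{k_i}\le\vartheta r^i$ for all $i$, where $\vartheta\le1$. Then $\mu_{j,c}=\mathbb E[W_{j,c}-d_c\mid\mathcal F_c]$ satisfies $(\mathbb E\mu_{j,c}^2)^{1/2}\le A\vartheta r^j$ for $1\le j\le L$.*

*Proof.* Fix the signs of the other classes, and let $x$ denote the signs of class $c$. The modules use independent noise, and earlier outcomes determine the next test. The transcript likelihood therefore factors as $\prod_i\mathcal L_i(\Pi,x_i)$. Here $\mathcal L_i>0$ is the probability that module $i$ gives its recorded outcomes on its recorded tests. Set

$$\lambda_i=\log\frac{\mathcal L_i(\Pi,+1)}{\mathcal L_i(\Pi,-1)}.$$

Divide the tests of module $i$ into at most $k_i$ epochs, each using one threshold noise. An epoch is a run of silent tests, possibly followed by an alarm. Flipping $x_i$ changes each tested value by at most $\Delta=2K/C$. Raising the threshold noise by $\Delta$, and the noise of the alarm by $2\Delta$, preserves the epoch's outcome after the flip. Its probability thus changes by a factor of at most $\exp(3\Delta/b)=\exp(\epsilon)$. So $\lambda_i$ is a sum of at most $k_i$ terms, each bounded in absolute value by $\epsilon\le1$.

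Condition further on $x$ and on the noise of the other modules. Those modules do not read $x_i$. The tests put to module $i$, and the end of the interaction, are then determined by its own earlier outcomes. Given earlier epochs, the mean of each term of $x_i\lambda_i$ is a Kullback–Leibler divergence between laws $P,Q$ with $|\log(P/Q)|\le\epsilon$. This mean is nonnegative and at most

$$\sum(P-Q)\log(P/Q)\le\epsilon(\exp(\epsilon)-1)\le2\epsilon^2.$$

Azuma's inequality gives, conditionally and hence unconditionally,

$$(\mathbb E|\lambda_i|^{2L})^{1/(2L)}\le A\epsilon\sqrt{k_i}+2\epsilon^2k_i\le A\vartheta r^i.\tag{A.1}$$

With $a_i=\tanh(\lambda_i/2)$, the factor $\mathcal L_i(\Pi,x_i)$ is proportional to $1+a_ix_i$. Bayes' rule yields

$$\mu_{j,c}=\frac{\sum_S\big(\prod_{i\in S}a_i\big)\,\mathbb E[(W_{j,c}-d_c)\xi_{S,c}]}{\sum_x\Pr(\xi_{\cdot,c}=x)\prod_i(1+a_ix_i)}.$$

By (2), the denominator is at least $4^{-L}2^L$, and only sets with $\Sigma(S)\ge j$ contribute to the numerator. Such sets are nonempty. Hölder's inequality and (A.1) bound the root mean square of each contributing product by $A\vartheta^{|S|}r^{\Sigma(S)}\le A\vartheta r^j$. ∎

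### A.3 From conditional bias to query error

**Lemma 3 (Adaptive directions).** *Let $X,G^1,\dots,G^m$ be random vectors in $\mathbb R^C$ with $|X_c|\le M$. For each $c$, suppose that all $G^t$ and all $X_{c'}$ with $c'\ne c$ are $\mathcal F_c$-measurable. Put $\mu_c=\mathbb E[X_c\mid\mathcal F_c]$ and $H_c=\max_t|G^t_c|$. If $\|H\|\le1$ almost surely, then*

$$\mathbb E\max_t|\langle G^t,X\rangle|\le(\mathbb E\|\mu\|^2)^{1/2}+2M\sqrt{\log(2m)/C}.$$

*Proof.* Add the negatives of the $G^t$ to the list. For $\lambda>0$, take probabilities $p_t\propto\exp(\lambda\langle G^t,X\rangle)$ and put $\overline G=\sum_tp_tG^t$. The entropy of $p$ is at most $\log(2m)$, so

$$\max_t\langle G^t,X\rangle\le\langle\overline G,X\rangle+\log(2m)/\lambda .$$

With the list held fixed, $\partial\overline G_c/\partial X_c=(\lambda/C)\operatorname{Var}_p(G^t_c)\in[0,\lambda H_c^2/C]$. Replacing $X_c$ by zero makes $\overline G_c$ measurable with respect to $\mathcal F_c$, and it remains bounded by $H_c$. Therefore

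$$\mathbb E[X_c\overline G_c]\le\mathbb E[|\mu_c|H_c]+\lambda M^2\,\mathbb EH_c^2/C .$$

Average over $c$, apply Cauchy–Schwarz, and optimize $\lambda$. ∎

### A.4 Proof of Theorem 2

The case $\eta>1$ is trivial. Otherwise, taking $A_0\ge1$, equation (3) gives

$$C\eta^2r=A_0\log T,\qquad \eta^{-2}\le C\le T,\qquad k_j\le5r^{2j-2}/\eta^2\le5T.$$

**Noise.** Module $j$ makes at most $2T+2k_j$ tests, which proves the operation count. In total, at most $18LT$ noise variables are needed. By the choice of $b$, all have absolute value at most $\eta/2$, except with probability $\delta/2$. On this event,

$$\text{alarm}\Rightarrow\langle g,D_j-\eta F_j\rangle\ge\eta,\qquad \text{silence}\Rightarrow\langle g,D_j-\eta F_j\rangle\le3\eta.\tag{A.2}$$

**Sampling error.** For all $i,j\le L$, with $A$ independent of $A_0$,

$$\epsilon\sqrt{k_i}\le\frac{A\,r^{i-1}\log T}{C\eta^2}=\frac A{A_0}r^i,\qquad \sqrt{\frac{\log(2T)}C}\le\eta\sqrt{\frac2{A_0}}\le r^j\sqrt{\frac2{A_0}}.$$

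Let $u_j=F_j/\|F_j\|$ at termination, with $u_j=0$ if $F_j=0$. Set the queries after an abort to zero. Apply Lemmas 2 and 3 with $X=W_j-d$ to the single vector $u_j$, to the single vector $u_{j+1}$ when $j<L$, and to the list of queries when $j=L$.

Each of these $2L$ errors has expectation at most $Ar^j/\sqrt{A_0}$. For large $A_0$, Markov's inequality makes each at most its $r^j$, except with total probability $\delta/2$. Also $|\langle u_1,W_0-d\rangle|\le1$. Consequently,

$$\langle u_j,D_j\rangle\le r^j+r^{j-1}\le2r^{j-1},\qquad \max_t|\langle f_t,W_L-d\rangle|\le\eta.\tag{A.3}$$

**No abort.** Assume (A.2) and (A.3). The potential $\Psi(F)=\langle F,D_j\rangle-\frac\eta2\|F\|^2$ starts at zero. Each alarm of module $j$ increases it by

$$\langle g,D_j-\eta F_j\rangle-\tfrac\eta2\|g\|^2\ge\eta/2.$$

If the module has raised $k$ alarms at termination, then

$$k\eta/2\le2r^{j-1}\|F_j\|-\tfrac\eta2\|F_j\|^2\le2r^{2j-2}/\eta .$$

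Hence $k<k_j$, and the algorithm does not abort.

**Accuracy.** When $f$ is answered, the two silent tests give $|\langle f,D_j-\eta F_j\rangle|\le3\eta$ for every $j$. Since $\sum_jD_j=W_L$, equation (A.3) bounds the total error by $(3L+1)\eta$. ∎

## B Lower Bound for Arbitrary Auditors

Since $\gamma_n^\star$ is nondecreasing in $T$, it suffices to treat $\log T\le aC$ for a small constant $a=a(n,\delta)$. Set

$$\ell=\Big\lfloor\frac{\log_2T}{4L+2}\Big\rfloor,\qquad B=\Big\lfloor\Big(\frac C{3\ell}\Big)^{1/(2L+1)}\Big\rfloor,\qquad B_j=B^{2^j-1}\quad(0\le j\le n+1).$$

Then $B_{j+1}=B\,B_j^2$, $B_n=B^L$ and $B_{n+1}=B^{2L+1}$. Taking $a$ small and then $C_0$ large ensures that $\ell\ge1$, that $B$ exceeds any prescribed constant, and that $C'=\ell B_{n+1}$ lies in $[C/4,C/3]$.

Suppose that a $(\gamma,\delta)$-reliable auditor exists with $\gamma=c_0/B_n$. A contradiction for some constant $c_0>0$ proves Theorem 1, because $1/B_n\ge(3\ell/C)^{\alpha_n}$. Let $\mathcal E$ be the event (1), and write $\operatorname{avg}$ for a uniform average. The constants $A$ below do not depend on $a$ or $c_0$.

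### B.1 From decisions to block averages

**The classifiers.** Choose a set $\mathcal I$ of $C'$ active classes. Split the others into sets $\mathcal I_+$ and $\mathcal I_-$, each of size at least $\lfloor C/3\rfloor$, and fix $c_\pm\in\mathcal I_\pm$. An input of class $c$ is a pair $(c,z)$, where $z$ is a sign with mean $d_c$. Set $d_c=\pm1$ on $\mathcal I_\pm$.

On input $(c,+1)$, the baseline gives score $0$ to $c$ and $1/2$ to $c_-$. On input $(c,-1)$, it gives score $0$ to $c$ and $-1/2$ to $c_+$. All other scores are $-5$. The correction adds $\pm1$ to the scores of classes in $\mathcal I_\pm$. Then $Z=z$, so the audit set contains exactly the paired changes.

**Numerical queries.** For $f\in[0,1]^{\mathcal I}$ and $s\in[-1,1]$, put $q_c=f_c/(4C')$ on $\mathcal I$, with total mass $m\le1/4$. Spread mass $(1-m\mp s/4)/2$ uniformly on $\mathcal I_\pm$. For $C\ge32$, this prior satisfies $\max_cq_c\le2/C$, and

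$$q^\top d=(v-s)/4,\qquad v=\operatorname{avg}_{c\in\mathcal I}f_cd_c .$$

On $\mathcal E$, execution implies $v\ge s$, and preservation implies $v<s+4\gamma$. Bisection with $\lceil\log_2(2/\gamma)\rceil$ deployments therefore returns a number in $[v-5\gamma,v]$. Treating positive and negative parts separately evaluates any $f\in[-1,1]^{\mathcal I}$ to within $5\gamma$. Call this a *query*.

Fix nested partitions $\mathcal B_1,\dots,\mathcal B_{n+1}$ of $\mathcal I$, where the blocks of $\mathcal B_j$ have size $B_j$. The top level has $\ell$ blocks.

**Lemma 4 (Block reconstruction).** *Let $1\le j\le n+1$, $f\in[-1,1]^{\mathcal I}$ and $v_J=\operatorname{avg}_{c\in J}f_cd_c$. At most $100\cdot2^\ell B^{2L}$ queries give estimates that satisfy, on $\mathcal E$,*

$$B_{j-1}\operatorname{avg}_{J\in\mathcal B_j}|\widehat v_J-v_J|\le30c_0 .$$

*Proof.* Put $k=B_{n+1}/B_j\le B^{2L}$. There exist $100k$ vectors $s^i\in\{\pm1\}^k$ such that

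$$\operatorname{avg}_i|s^i\cdot x|\ge|x|_2/3\qquad\text{for all }x\in\mathbb R^k.\tag{B.1}$$

To see this, draw them uniformly. The fourth-moment bound gives $\mathbb E|s\cdot x|\ge|x|_2/\sqrt3$. Rademacher symmetrization and contraction (Ledoux & Talagrand, 1991) give

$$\mathbb E\sup_{|x|_2=1}\big(\mathbb E|s\cdot x|-\operatorname{avg}_i|s^i\cdot x|\big)\le2\,\mathbb E|\operatorname{avg}_is^i|_2\le1/5.$$

As $1/\sqrt3-1/5>1/3$, some realization satisfies (B.1).

Index $\mathcal B_j$ by $(g,p)\in[\ell]\times[k]$. For each $i$ and each $\chi\in\{\pm1\}^\ell$, query $f$ multiplied by $\chi_gs^i_p$ on block $(g,p)$. The true answer is $(\ell k)^{-1}\sum_g\chi_g\,s^i\cdot v_g$. Let $\widehat v$ be the vector of least norm that fits all answers to within $5\gamma$, or zero if none does.

On $\mathcal E$, the vector $v$ fits. For $x=\widehat v-v$, choosing $\chi$ to align the signs gives $\sum_g|s^i\cdot x_g|\le10\gamma\ell k$ for every $i$. By (B.1), $\sum_g|x_g|_2\le30\gamma\ell k$. The average absolute error is thus at most $30\gamma\sqrt k$. Finally, $B_{j-1}\sqrt k=\sqrt{B_{n+1}/B}=B_n$. ∎

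### B.2 A hierarchy with one invisible cumulant

Fix $n+2$ distinct points in $(-1,1)$. By invertibility of the Vandermonde matrix, laws with positive weights on these points realize an open set of first $n+1$ moments. They therefore realize an open set of first $n+1$ cumulants.

Choose a closed cube of radius $\rho$ in this set, centered at $(\kappa^*,\omega^*)\in\mathbb R^n\times\mathbb R$. For $(\kappa,\omega)$ in the cube, let $\pi_{\kappa,\omega}$ be the law with cumulants $\kappa_1,\dots,\kappa_n,\omega$. Let $H$ bound the absolute value of every coordinate in the cube.

Draw $d\sim\pi_{\kappa,\omega}$, and then $n$ independent signs $z$ with mean $d$. Their marginal law is

$$p_\kappa(z)=\mathbb E\prod_{i\le n}\frac{1+z_id}2.$$

It is positive, is a polynomial in $\kappa$, and **does not depend on $\omega$**.

Let $P$ be the shift matrix, $P\kappa=(\kappa_2,\dots,\kappa_n,0)$, and put $V(\kappa)=P\kappa+\omega\mathbf e_n$. Under the tilt of $\pi_{\kappa,\omega}$ by $\exp(sd)$, the derivative of each cumulant at $s=0$ is the next cumulant. Differentiating the marginal law along this tilt gives

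$$\mathbb E[d-\kappa_1\mid z]=V(\kappa)\cdot\nabla\log p_\kappa(z).\tag{B.2}$$

Give each block $I$ at levels $1,\dots,n$ an independent parameter $\theta_I=(t_I,u_I)\in\mathbb R\times\mathbb R^n$. Its density is $\varphi(\theta)\propto\prod_s(\sigma^2-\theta_s^2)^2$ on $[-\sigma,\sigma]^{n+1}$. This density vanishes on the boundary and has finite Fisher information. Define

$$y_c^0=\kappa^*,\qquad y^j_c=\exp(t_IP)\,y_c^{j-1}+u_I\quad(c\in I\in\mathcal B_j),\qquad\kappa_c=y_c^n .$$

Choose $\sigma=\sigma(n)>0$ small enough that $|\kappa_c-\kappa^*|_\infty\le\rho$ always holds.

Fix $\omega\in[\omega^*-\rho,\omega^*+\rho]$. Given all parameters $\theta$, draw the active gains independently, with $d_c\sim\pi_{\kappa_c,\omega}$. Write $\kappa_{c,n+1}=\omega$, and for $I\in\mathcal B_j$ put

$$h_I=\operatorname{avg}_{c\in I}\kappa_{c,j},\qquad \widetilde d_c=d_c-\kappa_{c,1},\qquad U_I=\sum_{c\in I}\widetilde d_c .$$

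Given $\theta$, the $\widetilde d_c$ are independent, centered and bounded, so $\mathbb EU_I^2\le AB_j$. At the top level, $h_I=\omega$. All constants below are uniform in $\omega$.

### B.3 An estimate of one cumulant exposes the next

Let $\mathcal G_j$ be generated by the audit set, the auditor's randomness, and the parameters at all levels other than $j$.

**Lemma 5 (Cumulant recursion).** *Let $1\le j\le n$, and let $\widehat h_I\in[-H,H]$ be $\mathcal G_j$-measurable for $I\in\mathcal B_j$. There are variables with $\mathbb ES_I^2\le A$ and $\mathbb ER_J^2\le A/B$ such that, for every $J\in\mathcal B_{j+1}$,*

$$\operatorname{avg}_{I\subset J}\widehat h_IU_I=h_J-\operatorname{avg}_{I\subset J}(\widehat h_I-h_I)S_I+R_J .$$

*Proof.* Fix $I\in\mathcal B_j$. For $c\in I$, one has $\kappa_c=\exp(\tau P)y_c^j+w$. Here $\tau,w$ are bounded and depend only on the parameters of blocks strictly containing $I$. On the space of $\theta_I=(t,u)$, define the vector field

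$$\mathsf v(t,u)=\big(1,\ Pu+\exp(-\tau P)(Pw+\omega\mathbf e_n)\big).$$

It is bounded, and its divergence is $\operatorname{tr}P=0$. Differentiating along it gives

$$\partial_{\mathsf v}y_c^j=Py_c^j+\exp(-\tau P)(Pw+\omega\mathbf e_n),\qquad\text{so}\qquad\partial_{\mathsf v}\kappa_c=V(\kappa_c)\quad(c\in I).\tag{B.3}$$

Set $S_I=\partial_{\mathsf v}\log\varphi(\theta_I)$, so that $\mathbb ES_I^2\le A$. For every smooth function $G$ of $\theta_I$, the divergence theorem gives

$$\int(\partial_{\mathsf v}G+GS_I)\,\varphi\,d\theta_I=0.\tag{B.4}$$

First take $G=h_I$. By (B.3) and (B.4), the variable

$$Y_I=h_IS_I+\operatorname{avg}_{c\in I}\kappa_{c,j+1}$$

is centered given the parameters at the other levels. Under that conditioning, the $Y_I$ are independent. Also $\mathbb EY_I^2\le A$.

Next take $G=\prod_{c\in I}p_{\kappa_c}(z_c)$, where $z_c$ is the audit sample of class $c$. Given $\mathcal G_j$, the pairs $(\theta_I,(d_c)_{c\in I})$ are independent across $I\in\mathcal B_j$, because both prior and likelihood factor over these blocks. The conditional density of $\theta_I$ is proportional to $G\varphi$. Equations (B.2) and (B.3) give $\mathbb E[U_I\mid\mathcal G_j,\theta_I]=\partial_{\mathsf v}\log G$. Hence (B.4) implies

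$$\mathbb E[U_I+S_I\mid\mathcal G_j]=0.$$

The variables $\widehat h_I(U_I+S_I)$ are therefore centered and uncorrelated, with second moments at most $AB_j$.

Now average the identity

$$\widehat h_IU_I=\operatorname{avg}_{c\in I}\kappa_{c,j+1}-(\widehat h_I-h_I)S_I+\widehat h_I(U_I+S_I)-Y_I$$

over the $B\,B_j$ blocks inside $J$. The first term averages to $h_J$. The last two terms form $R_J$, whose second moment is at most $AB_j/(B\,B_j)$. ∎

### B.4 The adaptive environment

The environment runs $n+1$ rounds. Round $j$ produces estimates $\widehat h_I$ for $I\in\mathcal B_j$, clipped to $[-H,H]$. It uses only decisions and the parameters at levels below $j$. For $j\le n$, its output is therefore $\mathcal G_j$-measurable. No round uses $\omega$. Define

$$\Delta_j=\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{avg}_{I\in\mathcal B_j}|\widehat h_I-h_I|\big].$$

**Round 1.** Apply Lemma 4 at level one with $f\equiv1$, and let $\widehat h_I$ be the clipped value of $\widehat v_I$. Since $v_I=h_I+U_I/B$,

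$$\Delta_1\le A(c_0+B^{-1/2}).\tag{B.5}$$

**Round $j+1$, for $1\le j\le n$.** Put $g_c=\widehat h_I$ for $c\in I\in\mathcal B_j$. A regression removes the contribution of the means $\kappa_{c,1}$ to this query. For $J\in\mathcal B_{j+1}$, set

$$\psi_c=(1,y_c^j)\in\mathbb R^{n+1},\qquad\Gamma_J=\operatorname{avg}_{c\in J}\psi_c\psi_c^\top .$$

Given the levels below $j$, the matrix $\Gamma_J$ is an average of at least $B$ independent bounded matrices. Its conditional mean is at least $2\lambda_0\,\mathrm{Id}$ for some $\lambda_0(n)>0$. Indeed, for a unit vector $(x_0,x)$, the conditional second moment of $x_0+x\cdot y_c^j$ is at least both $\operatorname{Var}(x\cdot u_I)\ge|x|_2^2/A$ and $(|x_0|-A|x|_2)_+^2$.

Call $J$ *regular* if $\Gamma_J\succeq\lambda_0\,\mathrm{Id}$. By Chebyshev's inequality, $J$ is irregular with probability at most $A/B$. Set $\widetilde f=0$ on irregular blocks. On regular blocks, set

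$$\widetilde f_c=g_c-\beta_J^\top\psi_c,\qquad\beta_J=\Gamma_J^{-1}\operatorname{avg}_{c\in J}\psi_cg_c .$$

Then $|\beta_J|_2\le A$ and $|\widetilde f_c|\le A_1$ for a constant $A_1$. Apply Lemma 4 at level $j+1$ with $f=\widetilde f/A_1$. Let $\widehat h_J$ be the clipped value of $A_1B_j\widehat v_J$.

**Error of this round.** Within $J$, the mean $\kappa_{c,1}$ is a single affine function of $y_c^j$. On a regular block, $\widetilde f$ is orthogonal to every such function. Hence

$$A_1B_jv_J=B_j\operatorname{avg}_{c\in J}\widetilde f_c\widetilde d_c=\operatorname{avg}_{I\subset J}\widehat h_IU_I-B_j\,\beta_J^\top\operatorname{avg}_{c\in J}\psi_c\widetilde d_c .$$

The vectors $\psi_c$ depend only on $\theta$, so $\mathbb E|\operatorname{avg}_{c\in J}\psi_c\widetilde d_c|_2^2\le A/B_{j+1}$. The last term thus contributes at most $AB_j/\sqrt{B_{j+1}}=A/\sqrt B$ to the expected error.

Lemma 5 applies to the first term. By Cauchy–Schwarz and $|\widehat h_I-h_I|\le2H$,

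$$\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{avg}_I|\widehat h_I-h_I||S_I|\big]\le A\sqrt{\Delta_j}.$$

Irregular blocks contribute at most $A/B$, and reconstruction contributes at most $Ac_0$. Clipping cannot increase the error. Altogether,

$$\Delta_{j+1}\le A\big(\sqrt{\Delta_j}+c_0+B^{-1/2}\big).\tag{B.6}$$

### B.5 Proof of Theorem 1

Put $M=\lceil3/(1-\delta)\rceil$. By (B.5) and (B.6), choosing $c_0$ and $a$ small enough gives, for every admissible $\omega$,

$$\Delta_{n+1}\le\frac{(1-\delta)\rho}{4M}.$$

The number of deployments is at most

$$A\,2^\ell B^{2L}\log(2/\gamma)\le A\,T^{1-1/(4L+2)}\log(2T/c_0).$$

This is at most $T$ once $C_0$ is large.

Conditional on $\theta$ and $d$, the audit set has the sampling law of Section 3.1, and the environment is a fixed function of earlier decisions. Reliability therefore gives $\Pr(\mathcal E)\ge1-\delta$. Let $\widehat\omega=\operatorname{avg}_{J\in\mathcal B_{n+1}}\widehat h_J$. Since $h_J=\omega$ at this level, Markov's inequality yields

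$$\Pr\Big(|\widehat\omega-\omega|<\frac\rho{2M}\Big)\ge\frac{1-\delta}2\qquad\text{for every admissible }\omega.\tag{B.7}$$

However, $\widehat\omega$ is a fixed function of $\theta$, the audit set and the auditor's randomness. Their joint law does not depend on $\omega$, because $p_\kappa$ does not. Apply (B.7) to $M$ values of $\omega$ spaced $\rho/M$ apart. A single probability law then gives total mass at least $M(1-\delta)/2>1$ to disjoint intervals. This contradiction proves the theorem. ∎

## C Limitations

**Constants.** The rate is sharp for fixed $n$ and $\delta$. The constants are not optimized and deteriorate quickly with $n$. At depths such as $n=40$, the gap between $\alpha_n$ and $1/2$ is numerically negligible. No experiments were run, and no improvement at benchmark sizes is claimed.

**Scope.** The upper bound concerns one frozen correction, at least $n$ labels in every class, and directions of bounded density. It does not cover adaptively redesigned corrections or missing classes. The optimal rates for growing $n$, for $T$ much smaller than $C$, and for vanishing change probability are not determined here.

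**The environment.** The lower bound is a worst-case statement. Its environment knows the block parameters $\theta$, a form of information asymmetry discussed by Elder (2016). Its priors also do not come from a small dictionary fixed before the audit. For such a dictionary, a union bound already permits unlimited reuse.
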